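# Optimal Certified Accuracy of Community Detection in Sparse Block Models via Transport on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A few well-chosen edge changes can split or merge the communities detected for a set of victim nodes. Jia, Wang, Cao, and Gong gave the first certificates against such attacks and asked how much certified robustness one should expect. We answer this question exactly for the sparse stochastic block model with two symmetric communities. For every average degree, perturbation size, and number of victims, the best certified accuracy of any method is the value of an optimal transport problem on Galton–Watson trees. We approach this value with an algorithm that outputs communities and certificates in polynomial time, with an exponent independent of the perturbation size. At large degree we evaluate the optimal accuracy of the communities in closed form. It falls to that of guessing at an explicit critical perturbation size.

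**Keywords:** Community Detection; Certified Robustness; Stochastic Block Model

## 1 Introduction

Community detection is often used to make decisions about particular nodes, such as whether two accounts belong to the same group. An attacker who adds or removes a few edges can reverse such a decision [2, 3]. Jia et al. [1] formalized these *splitting* and *merging* attacks and used randomized smoothing to certify victim sets against them.

Their certificate is tight for their noise distribution when nothing is known about the base method. This leaves open how well *any* method can do. They asked what certified perturbation size is reasonable to expect, and whether knowledge of the detection algorithm gives better guarantees. They also pointed to a possible tradeoff between accuracy and robustness.

These questions need a model with a ground truth, and the standard one is the sparse stochastic block model. Its optimal accuracy without attacks is known [10, 11]. Hopkins et al. [16] recently approached that accuracy when a small fraction of the edges is corrupted. However, their guarantee counts the correct nodes after each attack. It protects no particular victim, since the attacker may choose which nodes are wrong. A certificate requires a victim to be correct under *all* attacks.

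In this work, we determine the optimum under this stronger requirement and attain it efficiently. There are two main obstacles. First, communities in a sparse graph cannot be found locally. Every accurate method has a global step, which the attacker can influence from anywhere. We construct a global estimate that moves by only a polylogarithmic Euclidean distance under attack. We then average it along long walks until it cannot change the signs on which we rely. Second, the natural upper bound lets the defender see the true labels far from the victims. We prove that noisy labels, a few of them chosen by the attacker, give the same certified accuracy in the limit.

Our contributions are as follows:

- We characterize the optimal certified accuracy, both for methods that output communities and for the victim-set predictors of [1].
- We attain it to within any $\varepsilon>0$ in polynomial time. The certificates are sound on every graph and allow the attacker to know the random seed.
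- We evaluate the optimum at large degree and find the critical perturbation size.

## 2 Background

### 2.1 Community Detection

Fix $d>0$ and $0<\theta<1$, and put $\lambda=d\theta^2$. In the block model $\mathrm{SBM}(d,\theta)$, each of $n$ nodes has an independent uniform label $\sigma_u\in\{\pm1\}$. Given the labels, each pair $uv$ is an edge independently with probability $\frac dn(1+\theta\sigma_u\sigma_v)$. The two label classes are the ground-truth communities. They can be detected better than by guessing exactly when $\lambda>1$ [9, 12].

All parameters are fixed as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$.

### 2.2 Attacks and Certified Accuracy

Let $B_r(G)$ be the set of graphs obtained from $G$ by adding or removing at most $r$ edges in total. A method may use a random seed independent of the clean graph. The attacker knows the graph, the labels, the victims, and the seed.

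**Certified accuracy of communities:** Let $\mathcal A$ map graphs to partitions of the nodes. A set $U$ is *$r$-protected* if, for every $G'\in B_r(G)$, the partition $\mathcal A(G')$ agrees with the ground truth on $U$. Thus no splitting or merging attack succeeds on any victim set inside $U$. Let $CA_1(r)$ be the largest value of $|U|/n$ over $r$-protected sets. It is a random variable.

**Certified accuracy of victim sets:** For $k\ge2$, let $\Gamma$ be a uniformly random tuple of $k$ distinct nodes. Its *class* is $1$ if its labels are all equal, and $0$ otherwise. For a predictor $g(G,\Gamma)\in\{0,1\}$, such as the smoothed function of [1], define
$$CA_k(r)=\frac12\sum_{y\in\{0,1\}}\Pr\big(g(G',\Gamma)=y\text{ for all }G'\in B_r(G)\ \big|\ \Gamma\text{ has class }y\big).$$
This averages the accuracies against splitting and merging attacks.

To treat both metrics together, we give a single node ($k=1$) class $1$ if its label is $+1$, and class $0$ otherwise. Ignoring the graph achieves $1/2$ in both metrics.

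### 2.3 Broadcast Trees

In the *broadcast tree*, each node has $\mathrm{Poisson}(d)$ children. Each child independently has its parent's label with probability $(1+\theta)/2$.

The *depth-$T$ neighborhood* of $\Gamma$ consists of the nodes within distance $T$ of $\Gamma$ and the edges with an endpoint at distance less than $T$. We call it a *forest* if it consists of $k$ disjoint trees, one rooted at each victim. Nodes at depth exactly $T$ form the *boundary*, and the others are *interior*. We use three known results.

**Fact 1** (Local structure [9], [12, Proposition 36]). *For $T=o(\log n)$, the labeled depth-$T$ neighborhood of a random $\Gamma$ is within $o(1)$ in total variation of $k$ independent broadcast trees with uniform root labels. For fixed $T$, consider a function of a node's labeled neighborhood that is bounded by a polynomial in the neighborhood's size. Its average over all nodes converges in probability to its mean on the tree.*

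**Fact 2** (Noisy boundary labels [11, Theorem 1]). *Observe a broadcast tree to depth $T$, with its boundary labels passed independently through a fixed symmetric channel whose output is not independent of its input. As $T\to\infty$, the posterior mean of the root label converges in law to a limit that does not depend on the channel. The noiseless channel is allowed.*

**Fact 3** (Spectrum [12, Theorem 4]). *If $\lambda>1$ and $t>\sqrt d$, then w.h.p. the non-backtracking matrix of $\mathrm{SBM}(d,\theta)$ has at most two eigenvalues of modulus at least $t$, counted with multiplicity.*

## 3 Certified Robustness

### 3.1 A Transport Problem on Trees

A *marked forest* of depth $T\ge1$ consists of $k$ ordered rooted trees of depth at most $T$, with a mark on each boundary node. A *$j$-pruning* deletes at most $j$ edges and keeps the components of the roots. Two marked forests are *close* if a $j$-pruning of one is isomorphic to a $j'$-pruning of the other, with $j+j'\le2r$. Isomorphisms preserve roots and marks.

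Draw $k$ broadcast trees conditioned on their roots having class $y$, and keep only their shapes to depth $T$ and their boundary labels. Let $P_y^T$ be the law of this marked forest. Define
$$w_T=\max\ \Pr(\tau_1\text{ and }\tau_0\text{ are close}),\qquad V_k(r)=1-\frac12\sup_T w_T,$$
where the maximum is over couplings of $\tau_1\sim P_1^T$ and $\tau_0\sim P_0^T$.

The sequence $w_T$ is nondecreasing. Indeed, a coupling extends by one level if we give matched boundary nodes the same labeled children.

### 3.2 Deriving the Optimal Certified Accuracy

Our two main theorems show that $V_k(r)$ is the optimum.

**Theorem 1** (Certified Accuracy). *Let $\lambda>1$, $r\ge0$, $k\ge1$, and $\varepsilon>0$. The algorithms Predict and Certify of Section 3.3 run in time $O(n^{C_0})$, where $C_0$ is an absolute constant, and satisfy the following.*

1. *For $k=1$, partition the nodes by the output of Predict. W.h.p. this method has an $r$-protected set of at least $(V_1(r)-\varepsilon)n$ nodes, all of which receive certificates.*
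2. *For $k\ge2$ and large $n$, Predict has $CA_k(r)\ge V_k(r)-\varepsilon$, even if only victim sets that receive certificates are counted.*

*Proof.* See Appendix E. ∎

**Theorem 2** (Tightness of the Certified Accuracy). *Let $d>0$, $0<\theta<1$, and $r\ge0$, and allow unlimited computation. If a method has $CA_1(r)\ge\alpha$ w.h.p., then $\alpha\le V_1(r)$. For $k\ge2$, every predictor has $CA_k(r)\le V_k(r)+o(1)$.*

*Proof.* See Appendix F. ∎

We make three observations:

- Theorem 2 bounds true robustness. It therefore covers every base method, noise distribution, and certification technique.
- For $r=0$ and $k=1$, the theorems recover the optimal accuracy of [10, 11].
- For $\lambda\le1$, the boundary is asymptotically independent of the root [9, 26]. Then $w_T\to1$ and $V_k(r)=1/2$.

### 3.3 Computing Certificates

Fix $\pi\in(0,1)$ such that $\bar d=(1-\pi)d$ satisfies $\bar\lambda=\bar d\theta^2>1$, and put $\mu=\bar d\theta$. The seed colors each pair of nodes independently, blue with probability $\pi$ and red otherwise. It also contains a standard Gaussian vector $\zeta\in\mathbb R^n$. If $G\sim\mathrm{SBM}(d,\theta)$, its red edges form a sample of $\mathrm{SBM}(\bar d,\theta)$.

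**Computing a stable global estimate:** We first compute a vector that is weakly correlated with the labels and barely moves under attack.

**Lemma 1.** *There are $\Lambda=(\log n)^{O(1)}$ and a polynomial-time map from a graph $R$ and $\zeta$ to a vector $\xi(R)\in\mathbb R^n$, with $\sum_x\xi_x=0$, such that:*

1. *For every $R$ of maximum degree at most $\log n$, with probability $1-n^{-\omega(1)}$ over $\zeta$, all $R'\in B_r(R)$ satisfy $\|\xi(R')-\xi(R)\|_2\le\Lambda$.*
2. *For $R\sim\mathrm{SBM}(\bar d,\theta)$, w.h.p. $\|\xi\|_2\le\Lambda\sqrt n$ and $|\langle\xi,\sigma\rangle|\ge n/\log n$.*

*Proof.* See Appendix B. ∎

**Computing marks:** Let $D=\lceil\sqrt{\log n}\rceil$. Given a graph $G$, compute $\xi$ from its red edges. For adjacent nodes $v,u$, consider the non-backtracking walks from $v$ that do not begin with the edge $vu$ and consist of $D$ red edges followed by one blue edge. Let $N_G(v,u)$ be their number, and let $S_G(v,u)$ be the sum of $\xi$ over their endpoints. A boundary node $v$ with parent $u$ receives the mark
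$$z_G(v,u)=\operatorname{sign}S_G(v,u)\in\{-1,0,1\}.$$

To describe the law of these marks, take a broadcast tree with parameters $(\bar d,\theta)$ and set
$$W_j=\mu^{-j}\sum_{x\text{ at depth }j}\sigma_x,\qquad W=\lim_jW_j.$$
Let $Q_y^T$ be obtained from $P_y^T$ by passing each boundary label independently through the channel from the root label to $\operatorname{sign}W$.

**Choosing a decision table:** Two forests with marks in $\{-1,0,1\}$ are *confusable* if they become close after at most $4r$ marks are changed.

**Lemma 2.** *For every $\varepsilon>0$ there are $T$ and finite sets $A_0,A_1$ of marked forests of depth $T$ such that no member of $A_0$ is confusable with a member of $A_1$, and*
$$\tfrac12\big(Q_0^T(A_0)+Q_1^T(A_1)\big)>V_k(r)-\varepsilon.$$

*Proof.* See Appendix C. ∎

The table $(T,A_0,A_1)$ does not depend on $n$ and is built into the algorithms.

**Predicting:** $\mathrm{Predict}(G,\Gamma)$ returns $1$ if $G$ has maximum degree at most $2\log n$ and there is a set $F$ of $i\le r$ edges such that:

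- the depth-$T$ neighborhood of $\Gamma$ in $G-F$ is a forest; and
- with the marks $z_G$, this forest is isomorphic to an $(r-i)$-pruning of a member of $A_1$, apart from at most $2r$ marks.

Otherwise it returns $0$.

**Complete certification algorithm:**

> **Algorithm 1: Certify**
>
> **Input:** $G$, $\Gamma$, and the seed. **Output:** ABSTAIN or $y\in\{0,1\}$.
>
> 1. ABSTAIN if $r$ or the maximum degree of $G$ exceeds $\log n$.
> 2. ABSTAIN if the depth-$(T+D+1)$ neighborhood of $\Gamma$ is not a forest.
> 3. ABSTAIN if some node $v$ at depth $T$, with parent $u$, has $N_G(v,u)>0$ and $|S_G(v,u)|\le\Lambda\sqrt{N_G(v,u)}$.
> 4. Let $\tau$ be the depth-$T$ neighborhood with the marks $z_G$. Return $y$ if $\tau\in A_y$. If there is no such $y$, ABSTAIN.

The following guarantee makes no assumption about how the graph was generated.

**Proposition 1.** *For every graph $G$, the following holds with probability $1-n^{-\omega(1)}$ over the seed, simultaneously for all $\Gamma$. If $\mathrm{Certify}(G,\Gamma)$ returns $y$, then $\mathrm{Predict}(G',\Gamma)=y$ for all $G'\in B_r(G)$.*

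*Proof.* See Appendix D. ∎

## 4 Evaluation

We evaluate the optimum analytically.

**Impact of the signal strength $\lambda$:** No fixed perturbation size moves the detection threshold.

**Theorem 3.** *For every $r\ge0$, we have $V_1(r)>1/2$ if and only if $\lambda>1$.*

*Proof.* See Appendix G. ∎

**Impact of the perturbation size $r$:** At large degree the relevant scale is $r\asymp\sqrt d$. Let $Z$ be standard Gaussian, with distribution function $\Phi$. For $\lambda>1$, the equation
$$\gamma=\lambda\,\mathbb E\tanh^2(\gamma+\sqrt\gamma Z)$$
has a unique positive solution [21]. Put $m_*=\tanh(\gamma+\sqrt\gamma Z)$ and $\rho_*=\sqrt\lambda\,\mathbb E|m_*|$.

**Theorem 4.** *Fix $\lambda>1$ and $\rho\ge0$. If $\rho<\rho_*$, let $c\in(0,1]$ solve $\sqrt\lambda\,\mathbb E(|m_*|-c)_+=\rho$. Otherwise let $c=0$. As $d\to\infty$ with $d\theta^2=\lambda$ and $r/\sqrt d\to\rho$,*
$$V_1(r)\longrightarrow\Phi\Big(\sqrt{\lambda\,\mathbb E\min(m_*^2,c^2)}\Big).$$

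*Proof.* See Appendix H. ∎

The limit decreases strictly from the attack-free accuracy $\Phi(\sqrt\gamma)$ and reaches $1/2$ at
$$r_*=\rho_*\sqrt d=d\theta\,\big(2\Phi(\sqrt\gamma)-1\big).$$
Here $d\theta$ is a node's expected excess of neighbors in its own community, and the second factor is the optimal overlap with the ground truth. Below $r_*$, an asymptotically optimal rule on the tree sums the neighbors' posterior means after clipping them to $[-c,c]$.

Beyond $r_*$, predictors for pairs are also asymptotically no better than guessing. Indeed, $V_2(r)\le V_1(r)$, because we can couple the first trees optimally and make the second trees identical.

**Comparison with randomized smoothing:** Suppose the noise keeps each edge with probability $p_1$ and inserts each non-edge with probability $p_0\le p_1$, as in [1, 5]. The noisy graph is a block model with signal strength
$$\frac{(p_1-p_0)^2d^2\theta^2}{np_0+(p_1-p_0)d}.$$
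For it to remain detectable, we need $p_1>1/\lambda$ and $p_0<\lambda d/n$.

Under these conditions, let the attacker insert $r\ge8\lambda$ edges. Consider the event that at least $r/(2\lambda)$ of these pairs are edges of the noisy graph. It has probability $O(n^{-r/(2\lambda)})$ before the attack. By Chebyshev's inequality, it has probability above $1/2$ afterwards. A base function may err exactly on this event. So a certificate based only on a lower bound $\underline p$ on the success probability needs $1-\underline p=O(n^{-r/(2\lambda)})$.

At a fixed confidence level, the Clopper–Pearson bound used in [1] then needs $\Omega(n^{r/(2\lambda)})$ samples. The exponent in Theorem 1 does not grow with $r$.

## 5 Related Work

**Certified defenses and their limits:** Randomized smoothing [4] was applied to community detection in [1] and adapted to sparse data in [5]. Deterministic certificates for graph classifiers include [6, 7]. These works certify particular methods. Gosch et al. [8] find minimal attacks on the Bayes classifier of a contextual block model when the other nodes' labels are known. To our knowledge, the optimum over all methods had not been determined for community detection.

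The link between robust classification and optimal transport is due to Bhagoji et al. [18] and Pydi and Jog [19]. Applied directly, it gives a problem on all $n$-node graphs, which yields neither a limit nor an efficient algorithm. Our contribution is the reduction to trees in both directions. Clipping in robust tests goes back to Huber [20].

**Optimal and robust recovery in block models:** Mossel et al. [10] and Yu and Polyanskiy [11] established the attack-free optimum. Recovery under corruptions is studied in [13, 14, 15], and inference on corrupted trees in [17]. The closest result is that of Hopkins et al. [16], which controls the number of errors under each attack but not their location. They also use signs of walk sums as noisy boundary labels.

**Techniques that we build on:** The matrix in Appendix B is a variant of the one used by Mohanty et al. [15]. It builds on the Bethe Hessian [24] and an eigenvalue count from [23]. Bounding sensitivity through a strongly convex semidefinite program is an idea from private estimation [22]. Splitting edges to gain independence is standard [27], and $W_j$ is the Kesten–Stigum martingale [25].

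## 6 Discussion and Limitations

Our certificates are sound on every graph, but our accuracy guarantees concern two symmetric communities with known parameters. With more communities, the analogue of Fact 2 can fail, and the efficient optimum may differ from the unrestricted one.

We take $n\to\infty$ before $d\to\infty$, so degrees and perturbation sizes that grow with $n$ are not covered. The decision table and the graph size needed by our analysis can be enormous, and we make no claim of practical efficiency. Theorem 4 suggests clipped belief propagation as the starting point for a practical method. It also remains open to find the best certified accuracy subject to a prescribed attack-free accuracy.

## 7 Conclusion

We determined the optimal certified accuracy against splitting and merging attacks in the sparse two-community block model. It is the value of a transport problem on trees, and it can be approached in polynomial time with sound certificates. At large degree it is given by an explicit curve that ends at a critical perturbation size.

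## A Properties of Broadcast Trees

**Posterior means:** Consider a tree whose marks come from a symmetric channel, possibly noiseless. Let $h_v$ be half the log-likelihood ratio of the marked subtree of $v$, for $\sigma_v=+1$ against $\sigma_v=-1$. The posterior mean of $\sigma_v$ given this subtree is $m_v=\tanh h_v$. If $\nu$ is the law of the subtree under a uniform label, then its law under the label $\pm1$ is $(1\pm m_v)\nu$.

For interior $v$, Bayes' rule gives
$$h_v=\sum_{x\text{ child of }v}\operatorname{atanh}(\theta\tanh h_x).\tag{1}$$
Each summand is $\theta$-Lipschitz in $h_x$ and has absolute value at most $b=\operatorname{atanh}\theta$. This gives the following sensitivity bound.

**(S)** Pruning an edge whose upper endpoint is $j\ge0$ levels below $v$ changes $h_v$ and $m_v$ by at most $b\theta^j$. Changing the mark of a node whose parent is $j$ levels below $v$ changes them by at most $2b\theta^j$.

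**The martingale $W_j$:** Take parameters $(\bar d,\theta)$ and root label $+1$. Let $K$ be the root's degree and let $e_i$ be its children's labels. Then
$$W_{j+1}=\mu^{-1}\sum_{i\le K}e_iW_j^{(i)},\tag{2}$$
where the $W_j^{(i)}$ are independent copies of $W_j$. Hence $\mathbb EW_j=1$ and $\mathbb EW_{j+1}^2=1+\mathbb EW_j^2/\bar\lambda$. The martingale therefore converges almost surely and in $L^2$, with
$$\mathbb EW_j^2\uparrow\mathbb EW^2=a:=\bar\lambda/(\bar\lambda-1).$$
The limit also satisfies (2). The Poisson identity $\mathbb E[Kf(K)]=\bar d\,\mathbb Ef(K+1)$ gives $\mathbb E[KW^2]=\bar d(a+2\theta/\mu+a/\mu^2)$. Since $a/\bar\lambda=a-1$,
$$\mathbb E[(K-1)W^2]=\bar da+1.\tag{3}$$

**Lemma 3.** *Almost surely $W\ne0$ when the tree is infinite. In particular, $\operatorname{sign}W_j\to\operatorname{sign}W$ almost surely. Moreover, $\Pr(W>0)>\Pr(W<0)$.*

*Proof.* Let $\alpha$ be the mass of the largest atom of $W$, given that the tree is infinite. Suppose exactly $K'\ge1$ children have infinite subtrees. Then $\mu W$ is a sum of $K'$ independent, identically distributed variables with atoms of mass at most $\alpha$. They have finite variance and take both signs. So the largest atom $\alpha_{K'}$ of the sum is at most $\alpha$, and it tends to $0$ as $K'\to\infty$ by the central limit theorem. Since $K'$ is unbounded, $\alpha\le\mathbb E\alpha_{K'}$ forces $\alpha=0$. On a finite tree, $W_j=0$ eventually. This proves the first two claims.

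Generate the labels by letting each child copy its parent with probability $\theta$ and take a uniform label otherwise. Then $W$ is monotone in the root label, so $\Pr(W>0\mid K)\ge\Pr(W<0\mid K)$ for every $K$. The summands in (2) have mean $\theta>0$, so the inequality is strict for large $K$. ∎

## B Proof of Lemma 1

**Step 1: a local matrix.** For a graph $R$ with adjacency matrix $A$ and degree matrix $\mathrm{Deg}$, put
$$H(t)=(t^2-1)I-tA+\mathrm{Deg},\qquad M(R)=-E\,H(t)\,E,$$
where $E_{xy}$ indicates that $x$ and $y$ are at distance exactly $\ell$. We choose constants $t,\ell,c_0>0$ such that, w.h.p. for $R\sim\mathrm{SBM}(\bar d,\theta)$,
$$M\text{ has at most two positive eigenvalues},\qquad\sigma^\top M\sigma\ge c_0n.\tag{4}$$

Let $t>\sqrt{\bar d}>1$, and let $B$ be the non-backtracking matrix. The Ihara–Bass formula states that $\det(xI-B)=(x^2-1)^{e(R)-n}\det H(x)$, where $e(R)$ is the number of edges. The matrix $H(x)$ is positive definite for large $x$. So each ordered eigenvalue that is negative at $t$ vanishes at some $x>t$. These eigenvalues are locally Lipschitz in $x$, so if $j$ of them vanish at one point, the determinant has a zero of order at least $j$ there. By Fact 3, w.h.p. $H(t)$ has at most two negative eigenvalues. This gives the first part of (4).

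Put $\psi=E\sigma$ and let $\ell\ge2$. At the root $o$ of a tree,
$$\psi_o=\mu^\ell W_\ell,\qquad(A\psi)_o=\mu^{\ell+1}W_{\ell+1}+(K-1)\mu^{\ell-1}W_{\ell-1}.$$
By (2) and Cauchy–Schwarz, $\mathbb E[K(W_\ell-W)^2]\le\mu^{-2}\,\mathbb EK^3\,\mathbb E(W_{\ell-1}-W)^2\to0$. Using (3), we obtain, as $\ell\to\infty$,
$$\mu^{-2\ell}\,\mathbb E[\psi_o(H(t)\psi)_o]\longrightarrow(\mu-t)\Big(\frac{\bar da+1}{\mu}-ta\Big).$$
At $t=\mu$, the second factor equals $(1-\mu^2)/\mu<0$. Choose $t\in(\sqrt{\bar d},\mu)$ so that the limit is negative, and then $\ell$ so that the expectation is negative. Fact 1, applied to $\psi^\top H(t)\psi/n$, gives the second part of (4).

Row $x$ of $M$ depends only on the neighborhood of $x$ of depth $2\ell+1$. Hence, for a large constant $C\ge2$, the number $L=(\log n)^C$ satisfies
$$\|M(R)\|_{\mathrm{op}}\le L,\qquad\sum_{x,y}|M(R)_{xy}-M(R')_{xy}|\le L\tag{5}$$
whenever $R$ has maximum degree at most $\log n$ and $R'\in B_r(R)$. This degree bound holds w.h.p. in the block model.

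**Step 2: the estimate.** Let $X$ be the projection of $M$, in Frobenius norm, onto the convex set
$$\mathcal K=\{Y\succeq0:\ Y_{xx}\le L^3/n\text{ for all }x\}.$$
Let $\Pi$ project onto the vectors with sum zero. Define $\xi=\sqrt n\,\Pi X\zeta$ and $\Lambda=L^3$. Semidefinite programming computes $X$ to Frobenius error $1/n$ in polynomial time, and all estimates below have room for this error. The projection satisfies
$$\langle M-X,Y-X\rangle\le0\quad\text{for all }Y\in\mathcal K.\tag{6}$$

**Step 3: stability.** Entries of matrices in $\mathcal K$ are at most $L^3/n$ in absolute value. Apply (6) for $R$ with $Y=X'$, and for $R'$ with $Y=X$. Adding the two inequalities and using (5) gives
$$\|X'-X\|_F^2\le\langle M'-M,X'-X\rangle\le2L^4/n.$$
As a function of $\zeta$, the norm $\|\xi(R')-\xi(R)\|_2$ thus has mean and Lipschitz constant at most $2L^2$. By Gaussian concentration, it exceeds $2L^2(1+\log n)\le\Lambda$ with probability at most $e^{-(\log n)^2/2}$. A union bound over at most $n^{2r}$ graphs $R'$ proves part 1.

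**Step 4: correlation.** By (4) and (5), the positive part of $M$ has Frobenius norm at most $\sqrt2L$. Taking $Y=0$ in (6) gives
$$\|X\|_F^2\le\langle M,X\rangle\le\sqrt2L\|X\|_F.$$
So $\|X\|_F\le\sqrt2L$ and $\langle M,X\rangle\le2L^2$. Markov's inequality now gives $\|\xi\|_2\le\Lambda\sqrt n$ w.h.p.

Taking $Y=L^3\sigma\sigma^\top/n$ in (6) gives $\sigma^\top(M-X)\sigma/n\le2/L$. Therefore $\|X\sigma\|_2\ge c_0\sqrt n/2$. W.h.p. $\|\sigma-\Pi\sigma\|_2\le\log n$, and then $\|X\Pi\sigma\|_2\ge c_0\sqrt n/3$. Given $R$ and $\sigma$, the variable $\langle\xi,\sigma\rangle$ is thus Gaussian with standard deviation at least $c_0n/3$. This proves part 2. ∎

## C Proof of Lemma 2

Let $\tilde w_T$ be the largest probability of a confusable pair under a coupling of $Q_1^T$ and $Q_0^T$. Fix $0<\eta<\varepsilon/4$. We first find $T$ with
$$\tilde w_T\le w_T+6\eta.\tag{7}$$

**Step 1: choosing depths.** For a tree of depth $j$, let $m^{(j)}$ and $\tilde m^{(j)}$ be the root's posterior means given the true and the noisy boundary labels. The second is a conditional expectation of the first. By Lemma 3 our channel is informative, so Fact 2 gives
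$$\mathbb E\big(m^{(j)}-\tilde m^{(j)}\big)^2=\mathbb E\big(m^{(j)}\big)^2-\mathbb E\big(\tilde m^{(j)}\big)^2\to0.$$
Take an integer $J>2r/\eta$. Choose $0=s_0<\dots<s_J$ successively so that, with $\delta_j=\eta/(kd^{s_j})$,
$$10rb\,\theta^{s_{j+1}-s_j}\le\eta\delta_j.\tag{8}$$
Then choose $T>s_J$ so that, for all $j<J$,
$$kd^{s_j}\,\mathbb E\big|m^{(T-s_j)}-\tilde m^{(T-s_j)}\big|\le\eta\delta_j.\tag{9}$$

**Step 2: a range of depths with no pruning.** Take a coupling attaining $\tilde w_T$. For each confusable pair, fix prunings, mark changes, and an isomorphism that witness it. At most $2r$ edges are pruned. So for some $j<J$, the following event $\mathcal E$ has probability at least $\tilde w_T-\eta$: the pair is confusable, and no pruned edge has its upper endpoint at a depth in $[s_j,s_{j+1})$. Write $s=s_j$ and $\delta=\delta_j$.

On $\mathcal E$, the edges pruned above depth $s$ make the two forests isomorphic down to depth $s$. The subtrees of matched depth-$s$ nodes $v,v'$ differ by at most $2r$ pruned edges and $4r$ marks in total. All these changes occur below depth $s_{j+1}$. By (S) and (8),
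$$\sum_{\text{matched }v,v'}|m_v-m_{v'}|\le\eta\delta.\tag{10}$$

**Step 3: rounding.** Divide the real line into bins of width $\delta$, with a uniformly random shift. Two numbers at distance $x$ fall in different bins with probability at most $x/\delta$. The *summary* of a forest is its shape to depth $s$, together with the bin of $m_v$ for each node $v$ at depth $s$. Here $m_v$ is computed for the channel that generated the forest's marks.

Let $\beta$ be the probability that $\mathcal E$ holds and some matched nodes have different bins. Let $\beta_y$ be the total variation distance between the summaries under $P_y^T$ and $Q_y^T$. The expected number of nodes at depth $s$ is $kd^s$. So by (9) and (10), each of $\beta,\beta_0,\beta_1$ has mean at most $\eta$ over the shift. Fix a shift with $\beta+\beta_0+\beta_1\le3\eta$.

**Step 4: restoring true labels.** Let $\nu$ be the law of a tree of depth $T-s$ with true boundary labels and a uniform root label. Turn a summary into a forest by attaching, at each depth-$s$ node, an independent sample of $\nu$ conditioned on the recorded bin. If the bin has $\nu$-measure zero, attach a fixed tree.

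Suppose a subtree has law $(1\pm m)\nu$, and we record its bin and resample it in this way. The result has law $(1\pm\bar m)\nu$, where $\bar m$ is the $\nu$-average of $m$ over the bin. The total variation error is at most $\delta$. The subtrees are independent given the labeled forest to depth $s$. So resampling the summary of $P_y^T$ produces a law within $kd^s\delta=\eta$ of $P_y^T$.

Apply this procedure to the summaries of the coupled noisy forests, using the same sample at matched nodes with equal bins. The resulting forests are close with probability at least $\tilde w_T-\eta-\beta$. Their laws are within $\beta_y+\eta$ of $P_y^T$. Correcting both marginals by maximal couplings gives
$$w_T\ge\tilde w_T-3\eta-\beta-\beta_0-\beta_1,$$
which proves (7).

**Step 5: duality.** Choose finite sets $\Omega_y$ with $Q_y^T(\Omega_y)\ge1-\eta$. Build a network with an arc of capacity $Q_1^T(\tau)$ from the source to each $\tau\in\Omega_1$, and an arc of capacity $Q_0^T(\tau')$ from each $\tau'\in\Omega_0$ to the sink. Join confusable pairs by arcs of infinite capacity.

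Every flow extends to a coupling, so its value is at most $\tilde w_T$. By the max-flow min-cut theorem, we can remove forests of total weight at most $\tilde w_T$ so that no confusable pair remains. Let $A_y$ be what remains of $\Omega_y$. Then
$$Q_0^T(A_0)+Q_1^T(A_1)\ge2-2\eta-\tilde w_T\ge2V_k(r)-8\eta.\qquad∎$$

## D Proof of Proposition 1

Fix $G$ and the colors. We may assume that step 1 of Algorithm 1 passes. Assume that the event in part 1 of Lemma 1 holds for the red subgraph of $G$. Suppose Certify returns $y$, so $\tau\in A_y$. Let $G'$ be obtained by adding the edges $F^+$ and removing the edges $F^-$, with $|F^+|+|F^-|\le r$. Its maximum degree is at most $2\log n$.

**At most $2r$ marks change.** Call a boundary node of $\tau$ *touched* if it, or a descendant within $D$ levels, is an endpoint of a changed pair. By step 2 of the algorithm, at most $2r$ nodes are touched.

For an untouched $v$ with parent $u$, the walks defining $S(v,u)$ are the same in $G$ and $G'$, and their endpoints are distinct. Cauchy–Schwarz gives
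$$|S_{G'}(v,u)-S_G(v,u)|\le\Lambda\sqrt{N_G(v,u)}.$$
By step 3, the mark of $v$ is unchanged.

We also use the following observation. If a depth-$T$ neighborhood is a forest, deleting $j$ edges of the graph replaces it by a $j$-pruning. This holds because every path of length at most $T$ from $\Gamma$ lies in the neighborhood.

**Case $y=1$.** Take $F=F^+$. The neighborhood in $G'-F=G-F^-$ is an $|F^-|$-pruning of $\tau$, apart from at most $2r$ marks. So Predict returns $1$.

**Case $y=0$.** Suppose Predict returns $1$, as witnessed by a set $F$ of $i$ edges and by $\tau_1\in A_1$. Consider the neighborhood of $\Gamma$ in
$$(G-F^-)-F=(G'-F)-F^+,$$
with the marks $z_{G'}$. By the left expression, it is an $(|F^-|+i)$-pruning of $\tau$, apart from at most $2r$ marks. By the right expression, it is isomorphic to an $(r-i+|F^+|)$-pruning of $\tau_1$, apart from at most $2r$ marks. Hence $\tau$ and $\tau_1$ are confusable, contradicting Lemma 2. ∎

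## E Proof of Theorem 1

**Running time:** The semidefinite program has size polynomial in $n$, with an absolute exponent. All values $S_G$ and $N_G$ are computed by $D+1$ rounds of a recursion on directed edges. Predict only needs to try sets $F$ inside a neighborhood with $(\log n)^{O(T)}$ edges, and there are $n^{o(1)}$ such sets.

**The marks:** Let $G\sim\mathrm{SBM}(d,\theta)$, let $\Gamma$ be uniform, and put $\chi=\operatorname{sign}\langle\xi,\sigma\rangle$. Steps 1 and 2 of Algorithm 1 pass w.h.p., by the usual degree bound and Fact 1.

For a boundary node $v$ with parent $u$, write $S_v=S_G(v,u)$ and $N_v=N_G(v,u)$. Let $R_{v,j}$ be the set of descendants reached from $v$ by $j$ red edges, and put $W_{v,j}=\mu^{-j}\sum_{x\in R_{v,j}}\sigma_x$. We claim that w.h.p. step 3 passes and every boundary node satisfies
$$\operatorname{sign}S_v=\chi\operatorname{sign}W_{v,D}.\tag{11}$$

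Let $I$ be the set of nodes within distance $T+D$ of $\Gamma$. The number of boundary nodes is bounded in probability. By Fact 1, Markov's inequality, and Lemma 3, the following hold w.h.p.:

- $|I|\le n^{0.1}$;
- every boundary node $v$ has $|R_{v,D}|\le\bar d^D\log n$ and $N_v\le\bar d^D\log n$;
- every boundary node $v$ has either $R_{v,D}=\emptyset$ or $|W_{v,D}|\ge1/\log n$.

If $R_{v,D}$ is empty, then $N_v=S_v=0$, as required.

Otherwise, condition on $\sigma,\zeta,\Gamma$, and the red edges of $G$, but not on the colors of the other pairs. This fixes $\xi$, and we may assume part 2 of Lemma 1. Each remaining pair $xx'$ is a blue edge independently, with probability
$$\frac{\pi d}{n}(1+\theta\sigma_x\sigma_{x'})+O(n^{-2}).$$
Now reveal the depth-$(T+D)$ neighborhood by breadth-first search. Consider the pairs $xx'$ with $x\in R_{v,D}$ and $x'\notin I$ that are not red edges. None of them has been revealed. Let $\tilde S_v$ be the sum of $\xi_{x'}$ over those that are blue edges. When step 2 passes, $\tilde S_v=S_v$.

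For each $x$, at most $2n^{0.1}$ nodes $x'$ are excluded. By Cauchy–Schwarz, their values $|\xi_{x'}|$ sum to $O(\Lambda n^{0.55})$. Since $\sum_{x'}\xi_{x'}=0$, the conditional mean of $\tilde S_v$ is
$$\pi d\theta\,\frac{\langle\xi,\sigma\rangle}{n}\,\mu^DW_{v,D}+o(1).$$
Its conditional variance is $O(\Lambda^2|R_{v,D}|)$.

The mean has absolute value $\Omega(\mu^D/\log^2n)$. By Chebyshev's inequality, w.h.p. the deviation from it is at most $\Lambda\bar d^{D/2}\log^2n$. The same quantity bounds $\Lambda\sqrt{N_v}$. Finally, $\mu^D/\bar d^{D/2}=\bar\lambda^{D/2}$ grows faster than every power of $\log n$. This proves the claim.

**Accuracy:** Fix $e\in\{\pm1\}$ and $y\in\{0,1\}$. Consider the fraction of tuples $\Gamma$ that have class $y$ under the labels $e\sigma$, and whose neighborhood with the marks $e\operatorname{sign}W_{v,D}$ belongs to $A_y$. We claim that this fraction converges in probability to
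$$\Pr(\text{class }y)\,Q_y^T(A_y).$$

Replace $D$ by a constant $j$. By Fact 1 and Lemma 3, this affects an expected fraction of tuples that tends to $0$ as $n\to\infty$ and then $j\to\infty$. For constant $j$, Fact 1 gives convergence in probability of the frequency of each labeled neighborhood. The same holds with colors, since the edges are colored independently, and frequencies for tuples are asymptotically products. Letting $j\to\infty$ proves the claim. By symmetry, the limit is the same for both values of $e$.

The claim therefore also holds for the random sign $e=\chi$. By (11), it gives the limiting fraction of tuples that have class $y$ under $\chi\sigma$ and are certified with output $y$. By Proposition 1, w.h.p. all these certificates are valid.

For $k\ge2$, the labels $\chi\sigma$ and $\sigma$ define the same classes, so Lemma 2 gives part 2. For $k=1$, the certified nodes whose output matches their class under $\chi\sigma$ form an $r$-protected set. Lemma 2 then gives part 1. ∎

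## F Proof of Theorem 2

We turn a coupling of forests into a coupling of graphs. The subtrees that only one forest uses are hidden elsewhere in the other graph.

**Lemma 4.** *Fix $T$. There are coupled triples $(G_y,\sigma^y,\Gamma)$, $y\in\{0,1\}$, with the same $\Gamma$, such that:*

1. *Triple $y$ is within $o(1)$ in total variation of the block model with a uniform $\Gamma$, conditioned on class $y$.*
2. *With probability at least $w_T-o(1)$, the graphs differ in at most $2r$ pairs and the labelings differ in at most $\log n$ nodes.*

*Proof.* Draw $(\tau_1,\tau_0)$ from a coupling attaining $w_T$. Give each forest interior labels from their conditional law given its shape, marks, and class. There are countably many outcomes, and their law does not depend on $n$. By Fact 1 and dominated convergence, it suffices to treat one fixed outcome. The target law of triple $y$ is then the block model conditioned on the labeled neighborhood of $\Gamma$ being $\tau_y$. If the forests are not close, draw $\Gamma$ and then sample the two targets independently.

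Suppose they are close, and glue them along their common pruning. Each $\tau_y$ consists of the common part and some subtrees attached to it. There are at most $2r$ attaching edges in total. Let $\Psi_y$ be the glued forest with the attaching edges of $\tau_{1-y}$ removed. It consists of $\tau_y$, with its own labels, and some detached trees, with their labels from $\tau_{1-y}$. Nodes keep their original status as interior or boundary. Boundary nodes have the same labels in $\Psi_0$ and $\Psi_1$.

Embed the common node set of $\Psi_0$ and $\Psi_1$ by a uniformly random injection into the $n$ nodes. Let $\Gamma$ be the image of the $k$ roots. Give all other nodes independent uniform labels. Sample every pair with no interior endpoint according to the block model, using the same outcome in both graphs. At interior nodes, give $G_y$ exactly the edges of $\Psi_y$. For large $n$, the two triples then differ as stated in part 2.

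It remains to check the marginal laws. Take a block model and an independent uniform injection. Condition on the embedded labels, and on all pairs at interior nodes, being as in $\Psi_y$. The injection remains uniform. The other labels are independent, each with a bias of $O(1/n)$ caused by the prescribed non-edges. This law is therefore within $O(n^{-1/2})$ in total variation of our construction.

Now forget the injection, except for the images of the roots of the components. The conditioned law has the following equivalent description. Choose $\Gamma$, and one further uniform node for each detached tree. Condition on their labeled neighborhoods, of the appropriate depths, being disjoint and isomorphic to the components of $\Psi_y$. The descriptions agree because every such outcome corresponds to the same number of injections.

Each detached tree has positive probability in the broadcast process, since $\theta<1$. Consider the probability, given $(G,\sigma,\Gamma)$, that the further nodes have the required neighborhoods, disjoint from each other and from that of $\Gamma$. By Fact 1, it converges in probability to a positive constant. So this part of the conditioning changes the law of $(G,\sigma,\Gamma)$ by $o(1)$. What remains is the target law. ∎

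Run the method on both graphs with the same independent seed. On the event in part 2, some graph $G'$ belongs to both $B_r(G_0)$ and $B_r(G_1)$.

For $k\ge2$, the value $g(G',\Gamma)$ cannot be both $0$ and $1$. Hence $2\,CA_k(r)\le2-w_T+o(1)$.

For $k=1$, write $\Gamma=\{u\}$. We may assume $\alpha>1/2$, since $V_1(r)\ge1/2$. Let $U_y$ be a largest $r$-protected set for $(G_y,\sigma^y)$, chosen without reference to $u$. W.h.p. both sets have at least $\alpha n$ nodes. On the event in part 2, they then share a node $x$ with $\sigma_x^0=\sigma_x^1$.

If $u$ belonged to both sets, $\mathcal A(G')$ would have to place $u$ both with $x$ and apart from $x$, because $\sigma_u^0\ne\sigma_u^1$. Therefore
$$2\alpha-o(1)\le\Pr(u\in U_0)+\Pr(u\in U_1)\le2-w_T+o(1).$$
Taking the supremum over $T$ proves both statements. ∎

## G Proof of Theorem 3

The case $\lambda\le1$ was noted in Section 3.2, so let $\lambda>1$. Let $m^{(T)}=\tanh h^{(T)}$ be the root's posterior mean given the true labels at depth $T$. Put $q_T=\mathbb E(m^{(T)})^2$. By the Markov property, $q_T$ is nonincreasing.

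Form $W_T$ with the parameters $(d,\theta)$. Under a uniform root label, $1=\mathbb E[\sigma_oW_T]=\mathbb E[m^{(T)}W_T]$. Cauchy–Schwarz and Appendix A give
$$q_T\ge1-1/\lambda.\tag{12}$$

Write $\Pr_\pm$ for the law under root label $\pm1$. By Fact 2 and (1), $h^{(T)}$ converges in law to a compound Poisson variable $h$. By (12) its jumps are not all zero, and they take both signs because $\theta<1$. Put $f(x)=\Pr_+(h>x)$. Consider the event that there are $\Theta(x)$ jumps, all larger than a fixed positive constant. It shows that $f(x)\ge e^{-O(x\log x)}$ as $x\to\infty$.

By (S), the values of $h^{(T)}$ on close trees differ by at most $2rb$. Hence
$$w_T\le\Pr\nolimits_+(h^{(T)}\le x+2rb)+\Pr\nolimits_-(h^{(T)}\ge x).$$
The last term is at most $e^{-2x}\Pr_+(h^{(T)}\ge x)$, since $2h^{(T)}$ is the log-likelihood ratio. Letting $T\to\infty$ gives
$$\sup_Tw_T\le1-f(x+2rb)+e^{-2x}f(x-1).$$
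If $V_1(r)=1/2$, then $f(x+2rb)\le e^{-2x}f(x-1)$ for all $x$. Iterating gives $f(x)\le e^{-\Omega(x^2)}$, a contradiction. ∎

## H Proof of Theorem 4

For each $d$, choose $T$ so large that $q_{T-2}-q_{T-1}\le1/d$ and $\sup_{T'}w_{T'}-w_T\le1/d$. Let $\nu$ be the law of a tree of depth $T-1$ with true boundary labels and a uniform root label. Let $m$ be its root's posterior mean, which is symmetric under $\nu$. Under $\Pr_\pm$, the subtrees at the root's children form a Poisson process with intensity $d(1\pm\theta m)\nu$.

We use the central limit theorem for Poisson sums: if the summands tend uniformly to $0$ and the mean and variance converge, the sum is asymptotically Gaussian.

**The law of $m$:** Pass to a subsequence along which $q_{T-2}\to q$. By (12), $q>0$. Apply (1) at the root of a tree of depth $T-1$. Under $\Pr_+$, the sum has mean and variance tending to $\lambda q$. Therefore
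$$q=\lim q_{T-1}=\mathbb E\tanh^2\big(\lambda q+\sqrt{\lambda q}\,Z\big),$$
and so $\lambda q=\gamma$. Since this holds along every such subsequence, $|m|$ converges in law to $|m_*|$.

Write $[m]_c$ for $m$ clipped to $[-c,c]$, and put $v(c)=\lambda\,\mathbb E[m_*]_c^2$. It remains to show that $w_T\to2\Phi(-\sqrt{v(c)})$.

**Lower bound on $w_T$:** If $\rho>0$, take any $c'\in(c,1)$. If $\rho=0$, take $c'=1$. Couple the process of intensity $d(1\pm\theta m)\nu$ with one of intensity $d(1\pm\theta[m]_{c'})\nu$, sharing the points of their common intensity. The number of unshared points is Poisson with mean
$$d\theta\int(|m|-c')_+\,d\nu=\sqrt d\,\big(\sqrt\lambda\,\mathbb E(|m_*|-c')_++o(1)\big).$$
If $\rho>0$, the constant on the right is less than $\rho$. If $\rho=0$, there are no unshared points. In both cases there are at most $r$ of them with probability tending to $1$.

The two clipped processes have the same total intensity. Half their log-likelihood ratio is $\sum_i\operatorname{atanh}(\theta[m_i]_{c'})$, which converges to $N(\pm v(c'),v(c'))$ under the two laws. They can therefore be coupled to coincide with probability $2\Phi(-\sqrt{v(c')})-o(1)$.

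When they coincide and each side has at most $r$ unshared points, the original trees differ in at most $2r$ subtrees of the root. They are then close. Letting $c'\downarrow c$ gives
$$\liminf w_T\ge2\Phi\big(-\sqrt{v(c)}\big).$$

**Upper bound on $w_T$:** For $c=0$ the required bound is $w_T\le1$, so let $c>0$. Put $Y=\sum_i[m_i]_c$, summed over the root's children. Pruning an edge at the root changes $Y$ by at most $c$. By (S), pruning any other edge changes $Y$ by at most $b=\operatorname{atanh}\theta$, which is less than $c$ for large $d$. So the values of $Y$ on close trees differ by at most $2rc$. By symmetry,
$$w_T\le2\Pr\nolimits_+(Y\le rc).$$

Under $\Pr_+$, the variable $Y/\sqrt d$ converges to a Gaussian with variance $\mathbb E[m_*]_c^2$ and mean
$$\sqrt\lambda\,\mathbb E\big(m_*[m_*]_c\big)=\sqrt\lambda\,\mathbb E[m_*]_c^2+c\sqrt\lambda\,\mathbb E(|m_*|-c)_+=\sqrt\lambda\,\mathbb E[m_*]_c^2+c\rho.$$
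Since $rc/\sqrt d\to c\rho$, we conclude that $\limsup w_T\le2\Phi(-\sqrt{v(c)})$. Together with the lower bound, this gives $V_1(r)\to\Phi(\sqrt{v(c)})$. ∎
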